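# Near-Optimal Explanatory Teaching via Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm NOTES of Chen et al. (2018) teaches a noisy learner with labels and explanations, and is competitive with the best teaching set. We give a short proof of this guarantee that relies on no outside result. We let each example reject a randomly drawn learner, so that both the learner's error and the objective of NOTES become probabilities in a single experiment. The error guarantee and the cost guarantee then each follow from a union bound. The argument also allows the optimal teacher twice the original error tolerance. The original analysis ignores rounding; we recover its unrounded bound and identify the range of parameters in which that bound can fail.

## 1 Introduction

Why does a greedy teacher need so few examples? How much machinery does it take to see this when the learner is noisy and must learn both where to look and how to decide?

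Let $p$ be the prior probability that the learner holds the true attention and decision functions, and let $\mathrm{OPT}(\eta)$ be the fewest examples that bring her expected error down to $\eta$. The main result of Chen et al. (2018, Theorem 4) is that NOTES reaches error $\epsilon$ at cost at most

$$\mathrm{OPT}(p\epsilon/2)\cdot\log\frac{1}{p\epsilon}.\tag{1.1}$$

Their proof shows that the decrease in a surrogate objective is submodular, bounds the surrogate above and below by the expected error, and applies the theorem of Nemhauser et al. (1978). It arrives at the factor $\ln(2W/(p\epsilon))$, where $W$ is the initial value of the surrogate, and treats the resulting number of steps as an integer. Even up to rounding, this matches (1.1) only when $W\le 1/2$.

**Our contribution.** We replace these steps by a direct argument about events. The key is to keep the normalizing constant $z$ of the posterior, which the original cost analysis discards. If some $k$ examples achieve error $\eta$ with normalizing constant $z$, we show that after $t$ greedy steps the surrogate is at most

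$$z\,\eta+(1-z)(1-1/k)^t.$$

This is an average of two numbers, so it is at most $p\epsilon$ once both of them are. We obtain the cost bound $\lceil \mathrm{OPT}(p\epsilon)\ln(1/(p\epsilon))\rceil$, with neither the factor $2W$ nor the halved tolerance.

A separate calculation removes the ceiling. It proves (1.1) as printed for binary logarithms, and for natural logarithms whenever $p\epsilon\notin(1/e,1/2)$. Inside that interval, the unrounded natural-logarithm statement has counterexamples.

## 2 Related Work

**Machine teaching.** The link between noise-free teaching and set cover goes back to Goldman & Kearns (1995). Singla et al. (2014) introduced the noisy learner considered here and gave the label-only case of (1.1). They also noted that their surrogate becomes a weighted coverage function in the noise-free limit. Chen et al. (2018) added explanations, and Devidze et al. (2020) studied imperfectly informed teachers, describing the surrogate as a soft form of set cover. The proofs of Singla et al. and Chen et al. are the only ones we know for this guarantee, and both follow the route described in §1. The error half of our proof condenses an idea of Chen et al.: charge each mistake to attention or to decision.

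**Greedy covering and sampling.** Our tools are classical. The averaging step behind the factor $1-1/k$ is the one used for greedy set cover (Johnson, 1974; Lovász, 1975; see also Young, 1995) and for submodular functions (Nemhauser et al., 1978). Drawing from a posterior by accepting prior samples according to their likelihood is rejection sampling (see Smith & Gelfand, 1992). Fixing coin flips in advance to turn a stochastic objective into a coverage problem is familiar from Kempe et al. (2003). What we add is the use of one such experiment for the whole theorem, and the weighted-average bound that comes out of it.

## 3 Problem Statement

We recall the model of Chen et al. (2018).

### 3.1 Examples and hypotheses

There are $m$ examples $\mathbf{x}_i$, each with an explanation $\mathbf{e}_i$ and a label $y_i$. A hypothesis consists of an attention function $f$ and a decision function $g$, each from a finite class. It predicts $(g\circ f)(\mathbf{x}):=g(\phi(\mathbf{x}),f(\mathbf{x}))$, where $\phi$ is a fixed attribute map. Its error $\mathrm{err}(g\circ f)$ is the fraction of the $m$ examples that it mislabels. The true functions satisfy $f^*(\mathbf{x}_i)=\mathbf{e}_i$ and $g^*(\phi(\mathbf{x}_i),\mathbf{e}_i)=y_i$ for all $i$.

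In the model of Chen et al. (§4, used in their Eq. (8.3)), a hypothesis mislabels an example whenever exactly one of its two components is wrong there. We use only the following case, and only for the error guarantee:

$$f(\mathbf{x}_i)\ne\mathbf{e}_i\ \Longrightarrow\ (g^*\circ f)(\mathbf{x}_i)\ne y_i.\tag{3.1}$$

### 3.2 Model of the learner

The learner has independent priors $\mathbb{P}[f]$ and $\mathbb{P}[g]$, with $p:=\mathbb{P}[f^*]\mathbb{P}[g^*]>0$. Example $i$ has likelihood $a_i(f)b_i(g)$. Each factor equals $1$ if its function is right on example $i$, and equals a noise parameter in $[0,1]$ otherwise. In particular, $a_i(f^*)=b_i(g^*)=1$. After seeing $\mathcal{S}\subseteq\{1,\dots,m\}$, the learner draws $(f,g)$ from the posterior, which is proportional to

$$Q_{\mathcal{S}}(f,g):=\mathbb{P}[f]\,\mathbb{P}[g]\prod_{i\in\mathcal{S}}a_i(f)\,b_i(g).$$

### 3.3 The teaching problem

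Write $\mathrm{Err}(\mathcal{S})$ for the posterior mean of $\mathrm{err}(g\circ f)$. Teaching is non-adaptive, so the cost of $\mathcal{S}$ is its size, and

$$\mathrm{OPT}(\eta):=\min\{|\mathcal{S}|:\mathrm{Err}(\mathcal{S})\le\eta\}.$$

We fix a tolerance $0<\epsilon\le1$ and put $\delta:=p\epsilon$. Whenever a bound involves $\mathrm{OPT}(\eta)$, we assume that error $\eta$ is attainable, since the bound is otherwise vacuous.

## 4 Analysis of the NOTES Algorithm

The objective of NOTES is

$$r(\mathcal{S}):=\sum_{(f,g):\ f=f^*\text{ or }g=g^*}Q_{\mathcal{S}}(f,g)\,\mathrm{err}(g\circ f).$$

This is the remaining edge weight in Eq. (4.2) of Chen et al., because $\mathrm{err}(g^*\circ f^*)=0$. Let $\mathcal{S}_0=\emptyset$, and obtain $\mathcal{S}_{t+1}$ from $\mathcal{S}_t$ by adding an index $i$ that minimizes $r(\mathcal{S}_t\cup\{i\})$. NOTES returns the first $\mathcal{S}_t$ with $r(\mathcal{S}_t)\le\delta$. All our bounds hold for every way of breaking ties.

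**The experiment.** Independently draw $F$ and $G$ from the priors, a test index $J$ uniformly from $\{1,\dots,m\}$, and $U_1,\dots,U_m$ uniformly from $[0,1]$. Example $i$ *rejects* the learner if $U_i>a_i(F)b_i(G)$. Define three events:

- $C_{\mathcal{S}}$: no example in $\mathcal{S}$ rejects the learner;
- $M$: the hypothesis $G\circ F$ mislabels $\mathbf{x}_J$;
- $B$: the event $M$ occurs, and $F=f^*$ or $G=g^*$.

By construction, $\mathbb{P}[F=f,\,G=g,\,J=j,\,C_{\mathcal{S}}]=Q_{\mathcal{S}}(f,g)/m$. This expression factors, so $F$, $G$ and $J$ remain independent given $C_{\mathcal{S}}$. Summing it gives

$$\mathrm{Err}(\mathcal{S})=\mathbb{P}[M\mid C_{\mathcal{S}}],\qquad r(\mathcal{S})=\mathbb{P}[B\cap C_{\mathcal{S}}].\tag{4.1}$$

The true learner $(f^*,g^*)$ has probability $p$ and is never rejected. These observations are all we need for the main result.

**Theorem 1.** *NOTES returns a set $\mathcal{S}$ with $\mathrm{Err}(\mathcal{S})\le\epsilon$ and*

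$$|\mathcal{S}|\le\left\lceil\mathrm{OPT}(p\epsilon)\cdot\ln\frac1{p\epsilon}\right\rceil.$$

Since $\mathrm{OPT}(p\epsilon)\le\mathrm{OPT}(p\epsilon/2)$, this implies (1.1) rounded up to a whole number of examples. Halving the tolerance also pays for the rounding.

**Corollary 2.** *The cost of NOTES is at most*

$$\mathrm{OPT}(p\epsilon/2)\cdot\max\left\{1,\ \ln\frac1{p\epsilon}\right\}.$$

*The bound (1.1) always holds with binary logarithms. With natural logarithms, it holds whenever $\epsilon\le1/2$ or $p\epsilon\notin(1/e,1/2)$.*

Neither the exceptional interval nor the modeling condition can be removed.

**Proposition 3.** *(a) For each $\delta\in(1/e,1/2)$, there is an instance with $p\epsilon=\delta$ on which (1.1) fails with natural logarithms. (b) Without condition (3.1), NOTES can return a set with error above $\epsilon$ even though error zero is attainable.*

The proofs are in §6. Taking $\mathbb{P}[f^*]=1$ gives Theorem 1 and Corollary 2 for the STRICT policy of Singla et al. (2014).

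## 5 Conclusion

Viewed as a rejection sampler, the noisy learner turns NOTES into greedy covering of a single event. The part of that event that survives an optimal teaching set is already small, and the rest is covered by that set's examples. Keeping track of both parts gives a shorter proof against a stronger benchmark.

## 6 Proofs

*Proof of Theorem 1.* **Cost.** Let $\mathcal{T}$ be any set of $k$ examples with $\mathrm{Err}(\mathcal{T})\le\eta\le\delta$, and put $z=\mathbb{P}[C_{\mathcal{T}}]$. By (4.1), $\mathbb{P}[B\cap C_{\mathcal{T}}]\le z\eta$, and so $r(\emptyset)\le z\eta+(1-z)$. If $k=0$, then $z=1$ and NOTES stops at once. Assume $k\ge1$.

Outside $C_{\mathcal{T}}$, some example in $\mathcal{T}$ rejects the learner. The union bound therefore gives

$$r(\mathcal{S}_t)\le z\eta+\sum_{i\in\mathcal{T}}\mathbb{P}[B\cap C_{\mathcal{S}_t},\ i\text{ rejects}]\le z\eta+k\big(r(\mathcal{S}_t)-r(\mathcal{S}_{t+1})\big).$$

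The second inequality holds because the $i$th summand is $r(\mathcal{S}_t)-r(\mathcal{S}_t\cup\{i\})$, which NOTES maximizes. Rearranging, $r(\mathcal{S}_{t+1})-z\eta\le(1-1/k)(r(\mathcal{S}_t)-z\eta)$, and hence

$$r(\mathcal{S}_t)\le z\,\eta+(1-z)(1-1/k)^t.\tag{6.1}$$

Take $\eta=\delta$, $k=\mathrm{OPT}(\delta)$ and $t=\lceil k\ln(1/\delta)\rceil$. Then $(1-1/k)^t\le e^{-t/k}\le\delta$, so $r(\mathcal{S}_t)\le\delta$ and NOTES stops within $t$ steps.

**Error.** Let $M_F$ and $M_G$ be the events that $g^*\circ F$ and $G\circ f^*$, respectively, mislabel $\mathbf{x}_J$. If $F(\mathbf{x}_J)\ne\mathbf{e}_J$, then $M_F$ occurs by (3.1). Otherwise $G\circ F$ and $G\circ f^*$ agree at $\mathbf{x}_J$. Thus $M\subseteq M_F\cup M_G$.

The event $B$ is the disjoint union of $M_F\cap\{G=g^*\}$ and $M_G\cap\{F=f^*\}$. By independence given $C_{\mathcal{S}}$, and because the true learner is never rejected,

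$$\begin{aligned}r(\mathcal{S})&=\mathbb{P}[G=g^*,C_{\mathcal{S}}]\;\mathbb{P}[M_F\mid C_{\mathcal{S}}]+\mathbb{P}[F=f^*,C_{\mathcal{S}}]\;\mathbb{P}[M_G\mid C_{\mathcal{S}}]\\&\ge p\,\big(\mathbb{P}[M_F\mid C_{\mathcal{S}}]+\mathbb{P}[M_G\mid C_{\mathcal{S}}]\big)\ \ge\ p\,\mathrm{Err}(\mathcal{S}).\end{aligned}$$

The returned set has $r(\mathcal{S})\le p\epsilon$, so $\mathrm{Err}(\mathcal{S})\le\epsilon$. □

*Proof of Corollary 2.* Put $k=\mathrm{OPT}(\delta/2)$ and $L=\ln(1/\delta)$. If $k=0$ or $L\le1$, the first claim follows from Theorem 1. Otherwise let $t=\lfloor kL\rfloor\ge k$ and $q=1-1/k$. It suffices to show that

$$q^t\le\frac{\delta}{\sqrt{1-\delta}}.\tag{6.2}$$

Indeed, apply (6.1) with $\eta=\delta/2$. Since $z\ge p\ge\delta$, we get $r(\mathcal{S}_t)\le\delta\,(z/2+\sqrt{1-z})\le\delta$. We check (6.2) using $t>kL-1$.

- For $k=1$, the left side is zero.
- For $k=2$, we have $\delta>e^{-(t+1)/2}$, which exceeds $2^{-t}$ when $t\ge3$. When $t=2$, we have $\delta>e^{-3/2}>2/9$, so the right side exceeds $2/\sqrt{63}>1/4$.
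- For $k\ge3$, convexity gives $\ln(1/q)=\int_{k-1}^k dx/x\ge 2/(2k-1)$. Hence $q^{t(2k-1)}\le e^{-2t}\le e^2\delta^{2k}$, and
$$\left(\frac{q^t\sqrt{1-\delta}}{\delta}\right)^{2k-1}\le e^2\delta(1-\delta)^{5/2}<1.$$
The last step holds because $\delta(1-\delta)^{5/2}$ is largest at $\delta=2/7$, where it is below $1/8$.

For the claims about (1.1), we may assume that NOTES selects at least one example. Then $\delta<r(\emptyset)\le1-p=1-\delta/\epsilon$, so $\delta<\epsilon/(1+\epsilon)\le1/2$. It follows that $\log_2(1/\delta)\ge\max\{1,L\}$. If $\epsilon\le1/2$ or $\delta\notin(1/e,1/2)$, it also follows that $\delta\le1/e$, so $\max\{1,L\}=L$. □

*Proof of Proposition 3.* Both instances have one example, with all noise parameters equal to zero.

(a) Let $f^*$ be the only attention function. Let $g^*$ and $g$ have prior $1/2$ each, where $g$ mislabels the example, and take $\epsilon=2\delta$. Then $r(\emptyset)=\mathrm{Err}(\emptyset)=1/2>\delta$, and both vanish once the example is shown. NOTES thus has cost $1$, while $\mathrm{OPT}(\delta/2)\ln(1/\delta)=\ln(1/\delta)<1$.

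(b) Take uniform priors on $\{f^*,f\}$ and $\{g^*,g\}$, with $f(\mathbf{x}_1)\ne\mathbf{e}_1$. Let $g^*$ output $y_1$ under both attention vectors, and let $g$ output $y_1$ only under $\mathbf{e}_1$. The only hypothesis that errs is $g\circ f$, so $r\equiv0$ and NOTES returns $\emptyset$. But $\mathrm{Err}(\emptyset)=1/4$ and $\mathrm{Err}(\{1\})=0$, which proves the claim for every $\epsilon<1/4$. □
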